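# Min-Sum Data Migration and Open Shop with Exponential Processing Times: The Approximation Threshold at Fixed Degree $D$ Is $2^{\Theta(\log^* D)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In data migration, the edges of a transfer graph must be processed without preemption, no two adjacent edges at once, so as to minimize the weighted sum of vertex completion times. Open shop scheduling is a special case. When processing times are known, both problems have constant-factor approximations (Gandhi, Halldórsson, Kortsarz and Shachnai, *ACM Transactions on Algorithms*, 2006). We consider independent random processing times with known distributions, and compare against the best adaptive policy.

Let $D$ be the maximum degree and $n$ the input size. For distributions that are *new better than used* (NBU), which include deterministic and exponential ones, we give a $2^{O(\log^* D)}$-approximation that allows release times. It runs in time $n^{O((\log^* D)^2)}$, which is polynomial for fixed $D$. For unrestricted $D$, the same method gives an $O(\log^{(i)}D)$-approximation in polynomial time, for every fixed $i$.

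The first ratio is optimal up to the constant in the exponent. For every sufficiently large fixed $D$, approximating the optimal expected cost within $2^{\Omega(\log^* D)}$ is NP-hard, even in open shops with exponential processing times and no release times. In particular, no constant factor is achievable unless P = NP.

**Key Words and Phrases:** Data migration, open shop, stochastic scheduling, convex programming, approximation algorithms, hardness of approximation.

## 1 Introduction

A storage system that changes its data layout has to move many objects between disks, and a disk gives degraded service until its own transfers are over. The sizes of the objects are known, but transfer times also depend on the network and on other traffic. A migration plan must therefore react to transfers that take longer than expected.

The standard model is the *transfer graph* of Coffman et al. [5]. Vertices are disks and edges are transfers. A disk handles one transfer at a time, and a transfer cannot be interrupted. We minimize the weighted sum of the times at which the disks finish.

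For known processing times, Kim [14] gave a 9-approximation. Gandhi, Halldórsson, Kortsarz and Shachnai [10] let each edge wait for a period derived from a linear program. Their ratio of 5.06 became 4.96 in a corrigendum. For unit lengths, Mestre [18] obtained the ratio $(3+\sqrt5)/2$, which Rohwedder and Schnaars [25] recently lowered to 2.617. A classical special case is the open shop problem $O|r_j|\sum w_jC_j$, for which Queyranne and Sviridenko [23] had given a 5.83-approximation. It is APX-hard [13].

Much less is known when processing times are random. The classical results on stochastic open shops mostly concern two machines (see [21]). Mao, Aggarwal and Chiang [16] treat stochastic non-preemptive coflows, which include open shops. Their ratio is polynomial in the number of ports and in the squared coefficient of variation.

On identical parallel machines, Möhring, Schulz and Uetz [19] showed that constant ratios survive whenever the coefficients of variation are bounded, and in particular for exponential processing times. Moseley et al. [20] recently proved #P-hardness of exact optimization on identical machines with two-point distributions, and pointed out how few hardness results go beyond those inherited from deterministic problems. One might thus expect open shops with exponential processing times to have a constant-factor approximation.

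**Our Contribution** We show that they do not, unless P = NP, and we determine the correct order of growth. For fixed maximum degree $D$, the approximation threshold of both problems is $2^{\Theta(\log^* D)}$. This holds for independent exponential lengths, and also for independent NBU lengths.

- For NBU lengths and arbitrary release times, we compute a $2^{O(\log^* D)}$-approximate policy, and an equally good estimate of the optimum, in time $n^{O((\log^* D)^2)}$. For unbounded $D$ this time is slightly superpolynomial. In polynomial time we obtain $O(\log^{(i)} D)$ for every fixed $i$ (Theorem 5.4).
- For every sufficiently large fixed $D$, it is NP-hard to estimate the optimum within $2^{\Omega(\log^* D)}$, already for open shops with exponential lengths (Theorem 6.5).

Thresholds governed by $\log^*$ are rare; the best known example is asymmetric $k$-center [4]. Here the threshold comes from the fact that a vertex waits for the *last* of its edges. For the weighted sum of *edge* completion times, we give a 17-approximation for arbitrary independent positive lengths with finite means (Theorem 7.1).

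A relaxation that sees only the means misses this effect. If each of the $D$ tiny edges of a vertex is queued behind a different exponential edge of mean 1, the vertex finishes at about time $\ln D$. Moreover, once a long transfer has disturbed the plan, a policy must decide which other transfers to hold back.

Our relaxation describes these decisions conditionally on every small set of long transfers. A maximal inequality (Lemma 3.2) shows that we can obey all these conditional plans at once. A waiting rule then ensures that $O((\log^* D)^2)$ long transfers explain every delay that matters. The lower bound uses exponential tails to build an AND gate. Each layer of gates doubles the number of inputs and adds only a constant to $\log^* D$.

We borrow deliberate waiting from [3, 10, 12], geometric rounds from [11], and truncated means from [6]. The conditional variables are in the spirit of lift-and-project [26]. Widely separated operation lengths were used for deterministic job shop lower bounds in [9, 17].

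## 2 Stochastic Data Migration and Open Shop Scheduling

**Data Migration Problem** The input is a loopless multigraph $G=(V,E)$ of maximum degree at most $D$, where $D\ge 2$. Let $E(v)$ be the set of edges at $v$. Vertex $v$ has a weight $w_v\ge0$. Edge $e$ has a release time $r_e\ge 0$ and a random length $P_e>0$ of mean $p_e$. The lengths are independent. We write $p(A)=\sum_{e\in A}p_e$.

A *policy* chooses start times $S_e\ge r_e$ so that the intervals $[S_e,S_e+P_e)$ of adjacent edges are disjoint. The completion time of $v$ is $C_v=\max_{e\in E(v)}(S_e+P_e)$. The cost is $\mathbb E\sum_v w_vC_v$, and OPT is its infimum over all policies.

A policy may idle, and may use everything observed so far, but it cannot see the future. By fixing random choices, it suffices to consider deterministic policies. For these, *changing $P_f$ alone changes neither $S_f$ nor any start that occurs at or before time $S_f$.* In particular, the event $S_f<S_e$ does not depend on $P_f$.

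**Open Shop Scheduling Problem** Here $G$ is a simple bipartite graph between jobs and machines. The edges are the operations, and machines have weight zero [10]. A job need not visit every machine. Thus $D$ bounds the number of operations of a job and the number on a machine.

**Distributions** A length $P$ is NBU if $\Pr[P>x+y]\le\Pr[P>x]\Pr[P>y]$ for all $x,y\ge0$. Deterministic, exponential, uniform and Erlang lengths are NBU. Except in Section 7, all lengths are NBU. We use three consequences, where $p=\mathbb EP$:

$$\mathbb E\exp(cP)\le \exp(2cp)\quad\text{for }0\le c\le 1/(2p),\tag{1}$$

$$\mathbb E\min(P,t)\ge p/2\quad\text{for }t\ge p,\tag{2}$$

$$\Pr[P>68t]\le \frac{p}{2t}\Pr[P>t]\quad\text{for }t>0.\tag{3}$$

To see these, multiply the NBU inequality by $x^{j-1}/(j-1)!$ and integrate over $x$ and $y$. Induction gives $\mathbb EP^j\le j!\,p^j$. Hence $\mathbb E\exp(cP)\le1/(1-cp)$, which gives (1). The bound $\min(y,t)\ge y-y^2/(4t)$ gives (2). The NBU property and Markov's inequality give (3).

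Every policy satisfies

$$\sum_{e\in E(v):\,p_e\le t}p_e\Pr[S_e\le t]\le4t.\tag{4}$$

Indeed, the intervals $[S_e,S_e+\min(P_e,t))$ with $e\in E(v)$ and $S_e\le t$ are disjoint and lie in $[0,2t]$. Since $S_e$ is independent of $P_e$, inequality (4) follows from (2).

We assume that the means are given and that tail probabilities can be evaluated in polynomial time as rational numbers. The rounding needed for exponential lengths is described after Theorem 5.4. Logarithms are binary. The $i$-fold logarithm $\log^{(i)}$ is truncated below at 1, and $\log^*D$ is the least $i$ with $\log^{(i)}D=1$.

## 3 A Convex Programming Relaxation

Scale time so that $\min_e p_e=1$. Fix an integer $b\ge4$, and put $b_0=b$ and $b_{i+1}=2^{b_i}$. Let $h$ be the least positive integer with $b_h\ge\log D$. We will choose $b$ so that $h\le b$. Let $s^*$ be the least integer with $2^{s^*}\ge\max_e r_e+b_h\,p(E)$.

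The algorithm works in rounds $s=0,1,2,\dots$. The *age* of $e$ in round $s$ is $2^s/p_e$. In that round, $e$ is *young* if its age is below $b$. It has *class* $i<h$ if its age lies in $[b_i,b_{i+1})$, and class $h$ if its age is at least $b_h$. The class of an edge never decreases.

A *fact* is a pair $(g,r)$ such that $g$ has one of the classes $0,\dots,h-1$ in round $r$ and $\Pr[P_g>2^r]>0$. This implies $r\le s^*$. A *scenario* $\sigma$ is a set of at most $K=2h^2$ facts about distinct edges. We identify $\sigma$ with the event that $P_g>2^r$ for all $(g,r)\in\sigma$.

For $0\le s\le s^*$, the variable $x(\sigma,e,s)\in[0,1]$ stands for $\Pr[S_e>2^s\mid\sigma]$. We also have real variables $z_{v,s,\sigma}$. They define the random variable

$$Z_{v,s}=\sum_\sigma z_{v,s,\sigma}\mathbf 1_\sigma,$$

which stands for the indicator of $C_v>2^s$. The relaxation is

$$\text{(QP)}\qquad\text{minimize}\quad\sum_{v}w_v\sum_{s=0}^{s^*}2^s\,\mathbb E[Z_{v,s}^2]$$

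subject to

$$x(\emptyset,e,s)=1\qquad\text{whenever }2^s<r_e,\tag{5}$$

$$\sum_{e\in E(v):\,p_e\le2^s}p_e\bigl(1-x(\emptyset,e,s)\bigr)\le4\cdot2^s\qquad\text{for all }v,s,\tag{6}$$

$$x(\sigma\cup\{(f,r)\},e,r)\ge x(\sigma,e,s)-x(\sigma,f,s),\tag{7}$$

$$\mathbb E[Z_{v,s}\mid\sigma]\ge x(\sigma,e,s)\qquad\text{for all }v,s,\sigma\text{ and }e\in E(v).\tag{8}$$

Constraint (7) is imposed for all distinct adjacent edges $e,f$, facts $(f,r)$, rounds $s<r$, and scenarios $\sigma$ with $|\sigma|<K$ that do not mention $f$.

The constraints are linear and the objective is a positive semidefinite quadratic form. For our choices of $b$, the program has size $n^{O(K)}$, so it can be solved in time $n^{O(K)}$ [15].

**Lemma 3.1** *The optimal value of (QP) is at most $2\,\mathrm{OPT}$.*

**Proof:** Fix a policy and give $x$ its intended values. Constraint (5) is clear, and (6) is (4).

The right side of (7) is at most $\Pr[S_f<S_e\mid\sigma]$. Neither $\sigma$ nor the event $S_f<S_e$ depends on $P_f$, so this probability is unchanged if we also condition on $P_f>2^r$. Under that condition, $S_f<S_e$ implies $S_e>2^r$. This proves (7).

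Let $Z_{v,s}$ be the orthogonal projection of $\mathbf 1[C_v>2^s]$ onto the span of the functions $\mathbf 1_\sigma$. Then $\mathbb E[Z_{v,s}\mid\sigma]=\Pr[C_v>2^s\mid\sigma]$, which gives (8). Also $\mathbb E Z_{v,s}^2\le\Pr[C_v>2^s]$. The lemma follows because $\sum_{s\ge0}2^s\mathbf 1[C_v>2^s]\le2C_v$. ∎

### 3.1 A Property of the Relaxation

Many scenarios can occur together, and each may recommend delaying $v$. A union bound over them is too weak. The following lemma, which explains the quadratic objective, has no dependence on their number.

Put $\Lambda=68$. A scenario $\sigma$ *holds strongly* if $P_g>\Lambda2^r$ for all $(g,r)\in\sigma$.

**Lemma 3.2** *For every square-integrable function $Z$ of the lengths and every $\eta>0$,*

$$\Pr\bigl[\text{some }\sigma\text{ with }\mathbb E[Z\mid\sigma]\ge\eta\text{ holds strongly}\bigr]\le \exp(2h)\,\mathbb E[Z^2]/\eta^2 .$$

**Proof:** We use the orthogonal decomposition $Z=\sum_{F\subseteq E}Z_F$ of a function of independent variables [7]. The term $Z_F$ depends only on the lengths in $F$, and has mean zero in each of them when the others are fixed. Moreover, $\mathbb EZ^2=\sum_F\mathbb EZ_F^2$.

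Let $F(\sigma)$ be the set of edges mentioned by $\sigma$, and put $y(\sigma)=\mathbb E[Z_{F(\sigma)}\mid\sigma]$. Conditioning on $\sigma$ keeps the lengths independent and changes only the distributions in $F(\sigma)$. Hence

$$\mathbb E[Z\mid\sigma]=\sum_{\sigma'\subseteq\sigma}y(\sigma').$$

Let $Y$ be the sum of $b^{|\sigma'|}y(\sigma')^2$ over all scenarios $\sigma'$ that hold strongly. If $\sigma$ holds strongly, then so do its subsets. By Cauchy–Schwarz,

$$\mathbb E[Z\mid\sigma]^2\le Y\sum_{\sigma'\subseteq\sigma}b^{-|\sigma'|}\le(1+1/b)^KY\le \exp(2h)\,Y .$$

Jensen's inequality gives $\Pr[\sigma]\,y(\sigma)^2\le\mathbb EZ_{F(\sigma)}^2$. Together with (3), this yields

$$\mathbb EY\le\sum_\sigma\mathbb E[Z_{F(\sigma)}^2]\prod_{(g,r)\in\sigma}\frac{b\,p_g}{2^{r+1}} .$$

Every fact has $2^r\ge b\,p_g$. So for a fixed edge $g$, the factors $b\,p_g/2^{r+1}$ sum to at most 1. Therefore $\mathbb EY\le\sum_F\mathbb EZ_F^2=\mathbb EZ^2$, and Markov's inequality finishes the proof. ∎

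## 4 Algorithm

Fix an optimal solution of (QP), and set $x(\sigma,e,s)=0$ for $s>s^*$. For $0\le i\le h$, define

$$k_i=2h(h-i),\qquad\theta_i=6^{\,i-h}/2 .$$

Round $s$ consists of a pause followed by $h+1$ stages. The pause and each stage last $\Lambda2^s$ time units.

An edge $g$ *overruns* round $r$ if it was started in an earlier round and $P_g>\Lambda2^r$. When the pause of round $r$ ends, we know which edges overrun this round, and all other previously started edges have finished. A fact $(g,r)$ is *observed* in round $s$ if $r\le s$ and $g$ overruns round $r$. A scenario made of observed facts holds strongly.

Apart from being young, an unstarted edge $e$ can have three reasons to wait in round $s$. In the last two, $i$ denotes its class in that round.

- It is *blocked* if an adjacent edge overruns round $s$.
- It is *withheld* if $x(\sigma,e,s)>\theta_i$ for some scenario $\sigma$ of at most $k_i$ observed facts. The empty scenario is included.
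- It is *resting* if an adjacent edge overran a round $r\le s$ in which that edge had class $c$, where $i\le c<h$ and $s-r\le b_c$.

```
SCHEDULE(G, b)
1  solve (QP)
2  for s = 0, 1, 2, ... until every edge has been started
3      pause: start nothing for Λ·2^s time units
4      select every unstarted edge that is not
           young, blocked, withheld or resting
5      for i = h, h-1, ..., 0
6          for Λ·2^s time units: whenever a selected, unstarted
               edge of class i has both endpoints idle, start it
               (break ties in a fixed order)
```
*Figure 1: The policy.*

The policy respects release times. By (5) and the choice of $s^*$, an edge selected in round $s$ has $r_e\le2^s$, and the pause ends later than that.

## 5 Analysis

Let $A_s$ be the set of edges $g$ such that, in some round $r\le s$, the edge $g$ is not young and $x(\emptyset,g,r)\le1/2$. This set is deterministic and contains every edge started by the end of round $s$. By (6) and the choice of $s^*$, round $r$ contributes total mean length at most $8\cdot2^r$ at each vertex. Writing $N(e)=E(u)\cup E(v)$ for $e=(u,v)$, we get

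$$p(A_s\cap N(e))\le32\cdot2^s .\tag{9}$$

Round $r$ is *$i$-heavy* for $e$ if the edges of $A_r\cap N(e)$ that have class at least $i$ in round $r$ have total actual length at least $\Lambda2^r$. *Heavy* means 0-heavy.

| Symbol | Meaning |
|---|---|
| $b_i$ | age at which class $i$ begins |
| $k_i$ | largest scenario size consulted by class $i$; decreases with $i$ |
| $\theta_i$ | withholding threshold of class $i$; increases with $i$ |
| $\eta$ | $\theta_0/2=6^{-h}/4$ |
| $A_s$ | fixed superset of the edges started in rounds $0,\dots,s$ |

*Table 1: Notation for the analysis.*

Lemma 5.1 shows that heavy rounds are rare. Lemma 5.2 traces every delay back to a cause, and Lemma 5.3 adds up the costs of these causes.

**Lemma 5.1** *Fix an edge $e$. A given round is $i$-heavy for $e$ with probability at most $\exp(-2b_i)$. Any $j$ given rounds are all heavy for $e$ with probability at most $\exp(-bj)$.*

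**Proof:** Let $X=\sum_gc_gP_g$ with $0\le c_g\le1/(2p_g)$. By (1),

$$\Pr[X\ge y]\le\exp\Bigl(2\sum_gc_gp_g-y\Bigr).$$

For the first claim, let $r$ be the round, and put $c_g=b_i/2^{r+1}$ on the edges counted in the definition of $i$-heavy. By (9), $\sum_gc_gp_g\le16b_i$. If the round is $i$-heavy, then $X\ge34b_i$.

For the second claim, put $c_g=(b/4)\sum_r2^{-r}$ for $g\in N(e)$, where $r$ ranges over the given rounds with $g\in A_r$. These rounds satisfy $2^r\ge b\,p_g$, so $c_g\le1/(2p_g)$. By (9), $\sum_gc_gp_g\le8bj$. If all the rounds are heavy, then $X\ge17bj$. ∎

**Lemma 5.2** *Almost surely, the following holds. If $e$ is unstarted at the end of round $s$, then there is a round $q\le s$ such that all rounds in $(q,s]$ are heavy for $e$, and one of these cases applies:*

1. *$e$ is young in round $q$.*
2. *$e$ is resting in round $q$.*
3. *$e$ has class $i$ and is withheld in round $q$, and some round in $(q,s]$ is $i$-heavy for $e$.*
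4. *$s\le s^*$, and some scenario $\sigma$ with $x(\sigma,e,s)\ge\eta$ holds strongly.*

**Proof:** We walk backwards from round $s$. Let $r$ be the current round.

- If $e$ is blocked in round $r$, choose an adjacent edge $f$ that overruns it, and move to the round $r'$ in which $f$ was started. The edge $f$ makes all rounds in $(r',r]$ heavy. It makes round $r$ $c$-heavy, where $c$ is its class in round $r$.
- If $e$ is selected in round $r$, move to round $r-1$. Let $c$ be the class of $e$ in round $r$. Throughout stage $c$, some endpoint of $e$ was busy. Since $e$ was not blocked, the edges responsible were started in round $r$ and had class at least $c$. Thus round $r$ is $c$-heavy.
- Otherwise stop, and put $q=r$.

The walk stops because no edge is blocked or selected in round 0. All rounds in $(q,s]$ are heavy, and in round $q$ the edge $e$ is young, resting or withheld.

Assume that cases 1–3 fail. Then $e$ is withheld in round $q$, with class $i$ say, and no round in $(q,s]$ is $i$-heavy. Since classes never decrease, the walk made no move of the second kind. So there are rounds $q=s_0<s_1<\dots<s_j=s$ and edges $f_1,\dots,f_j$ adjacent to $e$, where $f_l$ is started in round $s_{l-1}$ and overruns round $s_l$. The class $c_l$ of $f_l$ in round $s_l$ is less than $i$. Almost surely, each $(f_l,s_l)$ is a fact.

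*The chain is short.* We claim that

$$\max(c_{l+1},c_{l+2})>c_l\qquad\text{whenever }l+2\le j.\tag{10}$$

The edge $f_{l+1}$ is not blocked in round $s_l$, so it is not adjacent to $f_l$. The chain therefore alternates between the two endpoints of $e$, and $f_{l+2}$ is adjacent to $f_l$.

Suppose that $s_{l+1}-s_l\le b_{c_l}$. Since $f_{l+2}$ is not resting in round $s_{l+1}$, its class in that round exceeds $c_l$. Otherwise $s_{l+1}-s_l>b_{c_l}$, and the age of $f_{l+1}$ in round $s_{l+1}$ is at least $2^{b_{c_l}}=b_{c_l+1}$. This proves (10).

Fix $c\le i$ and apply (10) repeatedly, beginning at the first index with $c_l\ge c$. Since all $c_l$ are below $i$, at most $2(i-c)$ indices have $c_l\ge c$. Consequently,

$$j\le2i,\qquad\sum_{l=1}^j\theta_{c_l}\le\sum_{c<i}2(i-c)\theta_c\le2\theta_i\sum_{a\ge1}a\,6^{-a}<\theta_i/2 .\tag{11}$$

*The relaxation predicts the chain.* Let $\sigma_0$ be a scenario that withholds $e$ in round $q$, and put $\sigma_l=\sigma_{l-1}\cup\{(f_l,s_l)\}$. If $j\ge1$, then $i\ge1$ and $|\sigma_l|\le k_i+2i\le k_{i-1}\le K$.

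All facts of $\sigma_{l-1}$ are observed in round $s_{l-1}$. They concern edges started before that round, so none concerns $f_l$. In round $s_{l-1}$, the edge $f_l$ has class at most $c_l\le i-1$ and is not withheld. Hence $x(\sigma_{l-1},f_l,s_{l-1})\le\theta_{c_l}$, and (7) gives

$$x(\sigma_l,e,s_l)\ge x(\sigma_{l-1},e,s_{l-1})-\theta_{c_l}.$$

By (11), $x(\sigma_j,e,s)\ge\theta_i/2\ge\eta$. The scenario $\sigma_j$ holds strongly, so case 4 applies. ∎

Put $\Phi_v=\sum_{s\le s^*}2^s\,\mathbb EZ_{v,s}^2$.

**Lemma 5.3** *Under the policy, $\mathbb EC_v\le O(hb)\,p(E(v))+2^{O(h)}\Phi_v$ for every vertex $v$.*

**Proof:** Let $U_s$ be the event that some edge at $v$ is unstarted at the end of round $s$. Round $s$ ends before time $(h+2)\Lambda2^{s+1}$, and nothing starts in round 0. Thus

$$\mathbb EC_v\le p(E(v))+4(h+2)\Lambda\sum_s2^s\Pr[U_s].$$

We bound the last sum by going through the cases of Lemma 5.2.

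*Case 4.* By (8), this case implies that some $\sigma$ with $\mathbb E[Z_{v,s}\mid\sigma]\ge\eta$ holds strongly. By Lemma 3.2, all edges at $v$ together contribute at most $\exp(2h)\,\eta^{-2}\Phi_v=2^{O(h)}\Phi_v$.

For the other cases we sum over $e\in E(v)$, over $q$, and over $j=s-q$.

*Case 1.* By Lemma 5.1, a pair $(e,q)$ contributes at most $\sum_j2^{q+j}\exp(-bj)\le2^{q+1}$. Since $2^q<b\,p_e$, the total is $O(b)\,p(E(v))$.

*Cases 2 and 3.* Let $i$ be the class of $e$ in round $q$. If $e$ is resting, then for some $c\ge i$, a round in $[q-b_c,q]$ is $c$-heavy. This has probability at most

$$\sum_{c\ge i}(b_c+1)\exp(-2b_c)\le2(b_i+1)\exp(-2b_i).$$

Some round in $(q,q+j]$ is $i$-heavy with probability at most $j\exp(-2b_i)$. In both cases, all $j$ rounds must also be heavy. Bounding a minimum by a geometric mean, the pair $(e,q)$ contributes at most

$$\sum_{j\ge0}2^{q+j}\sqrt{\exp(-bj)\,(j+2b_i+2)\exp(-2b_i)}=O\bigl(2^q\cdot2.5^{-b_i}\bigr).$$

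For $i<h$, the rounds in which $e$ has class $i$ satisfy $\sum_q2^q\le2\cdot2^{b_i}p_e$. So these classes contribute $O(p_e\sum_i0.8^{b_i})=O(p_e)$ for each edge.

An edge of class $h$ never rests. Since $k_h=0$, it is withheld only if $x(\emptyset,e,q)>1/2$, and then (8) gives $\mathbb EZ_{v,q}^2>1/4$. So class $h$ contributes $O(D\cdot2.5^{-b_h}\Phi_v)=O(\Phi_v)$ in total. ∎

**Choosing the parameter** Clearly $\sum_vw_v\,p(E(v))\le\mathrm{OPT}$. By Lemmas 3.1 and 5.3, the policy has ratio $O(hb)+2^{O(h)}$. The number $\sum_vw_v\bigl(p(E(v))+\Phi_v\bigr)$ estimates OPT within a factor of the same order.

The choice $b=\max(4,\log^*D)$ gives $h\le\log^*D$. For fixed $i\ge1$, the choice $b=\max(4,i,\lceil\log^{(i)}D\rceil)$ gives $h\le i$. Both satisfy $h\le b$.

**Theorem 5.4** *Consider data migration or open shop scheduling with release times, independent NBU lengths and maximum degree at most $D$. A policy of cost $2^{O(\log^*D)}\,\mathrm{OPT}$ can be computed in time $n^{O((\log^*D)^2)}$. For every fixed $i\ge1$, a policy of cost $O(\log^{(i)}D)\,\mathrm{OPT}$ can be computed in polynomial time. In both cases, each decision of the policy obeys the same time bound, and OPT can be estimated within the same ratio.*

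For exponential lengths the tail probabilities are irrational, and we round them as follows. Facts involve only ages below $b_h=O(D)$. So each range between consecutive thresholds $2^r$ of the facts of an edge, including the two outer ranges, has probability $\exp(-O(D))$. Rescale the density on each range by a factor within $1\pm1/(100|E|)$, so that these probabilities become rationals of polynomial size that sum to 1. Inequalities (1)–(3) remain true with the original $p_e$, and the cost of every policy changes by at most a constant factor.

## 6 Exponential Processing Times

We now show that Theorem 5.4 is tight for fixed $D$, up to the constant in the exponent. All lengths in this section are exponential and all release times are zero. The notation is independent of Sections 3–5, and $S(o)$ is the start time of operation $o$.

The construction combines two effects. A job with very many operations cannot let longer operations precede it on its machines. A machine that must serve very many jobs first is delayed if those jobs begin with longer operations elsewhere. Together these give an AND gate: if two given operations start on time, then a third must start on time as well.

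### 6.1 The construction

The following lemma is a standard consequence of Label Cover, in the manner of [27]. We include the proof because we need the degree bound.

**Lemma 6.1** *For every sufficiently small fixed $\delta>0$, minimum vertex cover is NP-hard to approximate within a factor less than $(32\delta)^{-1/2}$ on hypergraphs with the following properties. The vertices are divided into $\delta^{-O(1)}$ parts, every hyperedge is nonempty and has at most one vertex in each part, and all degrees lie between 1 and $2^{\delta^{-O(1)}}$.*

**Proof:** A Label Cover instance is a bipartite graph with a map $\pi_{xy}:\Sigma_1\to\Sigma_2$ on each edge $xy$. A labeling satisfies $xy$ if this map sends the label of $x$ to the label of $y$. By the PCP theorem and parallel repetition [1, 8, 24], it is NP-hard to distinguish satisfiable instances from those in which at most a $\delta$ fraction of the edges can be satisfied. This holds for biregular graphs whose degrees and alphabets have size $\delta^{-O(1)}$.

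Replace each vertex by as many copies as its degree, and join all copies of adjacent vertices by the same map. This preserves the optimal fraction and gives a regular graph, with $N$ vertices on each side, say.

Create a hypergraph vertex $(x,a)$ for each vertex $x$ and each label $a$ of its side. The part of $(x,a)$ is given by the side and the label. For each edge $xy$ and each $T\subseteq\Sigma_2$, add the hyperedge

$$\{(x,a):\pi_{xy}(a)\in T\}\cup\{(y,a'):a'\notin T\}.$$

A set meets all hyperedges of $xy$ if and only if it contains both $(x,a)$ and $(y,\pi_{xy}(a))$ for some $a$. For the "only if" direction, take $T$ to be the set of labels chosen at $y$. Thus a satisfying labeling gives a cover of size $2N$.

Conversely, take a cover of size $2N\rho$. At most $N/2$ vertices receive more than $4\rho$ labels, and they touch at most half of the edges. A random choice among the received labels satisfies each remaining edge with probability at least $1/(16\rho^2)$. In the second case of the promise, this gives $\delta\ge1/(32\rho^2)$. ∎

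Take such a hypergraph, with $m$ hyperedges, maximum degree $d$ and minimum cover size $\tau$. Note that $\tau\le m\le d\tau$.

Take the smallest complete binary tree of height $h\ge2$ whose right half has a leaf for every part. It has $k=2^h$ leaves. Assign the parts to distinct leaves of the right half. Pad each hyperedge with private dummy vertices so that it has exactly one vertex for every leaf. A dummy in a cover can be replaced by an original vertex. So $\tau$ is unchanged, and some minimum cover has no dummies.

**Parameters** Write $\nu0$ and $\nu1$ for the left and right children of a node $\nu$. Leaves have height 0. Put

$$R=kd(8+4h+2d),\qquad L=R^{h+3}.$$

Give the nodes *deadlines*

$$t_{\rm root}=R,\qquad t_{\nu0}=t_\nu,\qquad t_{\nu1}=R\,t_\nu .$$

All deadlines lie in $[R,R^{h+1}]$. Put $Q_0=1$, and for $1\le i\le h$ put

$$G_i=3^{LQ_{i-1}},\qquad J_i=3^{LG_i},\qquad Q_i=3^{J_i}.$$

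For an internal node $\nu$ of height $i$, let $F_\nu=3^{t_{\nu1}G_i}\le J_i$. For a leaf, let $F_\nu=1$.

**Gadgets** Each hyperedge gets a gadget, and all gadgets are numbered in the same way. In a gadget, each node $\nu$ has a set $\mathcal M_\nu$ of machines. Each of these machines carries $F_\nu$ *main operations* of $\nu$. If $\nu$ has height $i$, their mean is $1/Q_i$, except that at the root it is $R^2/Q_h$.

The root has $Q_h^h$ machines. Going down the tree, an internal node $\nu$ of height $i$ is built as follows.

- Divide $\mathcal M_\nu$ into groups of $Q_i$ machines. For each group create $F_\nu$ jobs, each with one main operation on every machine of the group. These operations form a *block*.
- Give each of these jobs $G_i$ *side operations* of mean $1/G_i$, each on a new machine of its own. The new machines form $\mathcal M_{\nu0}$.
- Put $\mathcal M_{\nu1}=\mathcal M_\nu$.

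At depth $j$, the number of machines is a multiple of $Q_h^{h-j}$, so the division is possible. In each gadget, the jobs of $\nu$ share a total weight of $R/L$ equally.

Finally, a hypergraph vertex $x$ belonging to leaf $\lambda$ gets *vertex jobs* $(x,a)$ for $1\le a\le|\mathcal M_\lambda|$. In the gadget of each hyperedge containing $x$, the job $(x,a)$ owns the main operation of $\lambda$ on the $a$-th machine of $\mathcal M_\lambda$. The jobs of $x$ share a total weight of $1/t_\lambda$ equally.

The result is an open shop of degree at most $2Q_h$. For fixed $\delta$, it has $O(m)$ operations. Each step from $Q_{i-1}$ to $Q_i$ takes a bounded number of exponentiations, so

$$\log^*(2Q_h)=O(h+\log^*d)=O(\log(1/\delta)).\tag{12}$$

### 6.2 From a cover to a policy

**Lemma 6.2** $\mathrm{OPT}\le10\tau$.

**Proof:** Let $X$ be a minimum cover without dummies. In each gadget, fix a path from the root to a leaf whose vertex lies in $X$. Call $\nu$ a *turn* if the path passes from $\nu$ to $\nu1$. The root is always a turn. The policy is as follows.

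- A machine processes its side operation first, if it has one, and then its main operations in decreasing order of height. It is *ready for $\nu$* once all operations that precede those of $\nu$ are complete.
- At a turn, each job runs its side operations consecutively from time 0. A block starts when its machines are ready and its jobs have finished their side operations.
- At any other internal node, a block starts when its machines are ready. When it ends, each of its jobs runs its side operations consecutively.
- Within a block, an operation is started whenever its job and its machine are both idle.
- A vertex job waits until all its machines are ready, and then runs its operations consecutively.

Write $T\preceq(\beta,\epsilon)$ if $\mathbb E(T-\beta)^+\le\epsilon$. For a sum of random variables, both entries add. For a maximum, we take the largest first entry and add the second entries. Since $(y-a)^+\le y^2/(4a)$ for $a>0$, we always have $T\preceq(\mathbb ET+a,\operatorname{Var}T/(4a))$.

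*Local estimates.* Consider a node $\nu$ of height $i$. The total side length $U$ of one job has mean 1 and variance $1/G_i$. Hence

$$U\preceq\bigl(2,\ 1/(4G_i)\bigr).$$

Let $t=t_{\nu1}$. Since $\mathbb E\exp(G_iU/2)=2^{G_i}$, we have

$$F_\nu\,\mathbb E(U-6t)^+\le3^{tG_i}\,2^{G_i}\exp(-3tG_i)\le3^{-G_i}.$$

So the maximum of $U$ over the jobs of a block is $\preceq(6t,1/(4G_i))$.

A block lasts at most its largest job load plus its largest machine load, because the job or the machine of its last operation is busy at all times [2]. Away from the root, a job load has mean 1 and variance $1/Q_i$. A machine load has mean $F_\nu/Q_i\le1/4$ and variance $F_\nu/Q_i^2$. With the thresholds $3/2$ and $1/2$, the duration is $\preceq(2,2F_\nu/Q_i)$. At the root, both entries are multiplied by $R^2$. In either case the second entry is at most $1/(4G_i)$.

*Nominal times.* We define a nominal ready time $\alpha_\nu$ and a nominal block end $\beta_\nu$. At the root, put $\alpha=0$ and $\beta=8R^2$. At other internal nodes, put $\beta_\nu=\alpha_\nu+2$, plus $6t_{\nu1}$ if $\nu$ is a turn. For the children, put $\alpha_{\nu1}=\beta_\nu$. Put $\alpha_{\nu0}=2$ if $\nu$ is a turn, and $\alpha_{\nu0}=\beta_\nu+2$ otherwise.

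By induction from the root, each block of a node $\nu$ of height $i$ ends at a time $\preceq(\beta_\nu,1/G_i)$. Also, each machine of a child $\mu$ of $\nu$ is ready for $\mu$ at a time $\preceq(\alpha_\mu,2/G_i)$. Indeed, below the root the $Q_i$ machines of a block contribute at most $2Q_i/G_{i+1}\le1/(2G_i)$ to the second entry, and the local estimates account for the rest.

Another induction shows that a node $\nu$ at depth $j$ satisfies

$$\alpha_\nu\le8t_\nu+4j\ \text{ on the path},\qquad\alpha_\nu\le8t_\nu/R+4j\ \text{ off the path}.$$

At a turn this uses $8t_\nu+6t_{\nu1}\le8t_{\nu1}$. A node that branches off the path is either the left child of a turn, with $\alpha=2$, or the right child of a non-turn, whose deadline is $R$ times that of its parent.

*The cost.* A vertex job at leaf $\lambda$ has expected completion time at most $2d$ plus the largest value of $\alpha_\lambda$ among its gadgets. If its vertex is not in $X$, then $\lambda$ is off the path in all these gadgets. So the jobs of a vertex $x$ cost at most

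$$8\cdot\mathbf 1[x\in X]+\frac{8+4h+2d}{R}=8\cdot\mathbf 1[x\in X]+\frac1{kd}.$$

There are at most $km\le kd\tau$ vertices, so the vertex jobs cost at most $9\tau$.

A job of an internal node $\nu$ has expected completion time at most $\beta_\nu+3=\alpha_{\nu1}+3\le9R^{h+1}$. These jobs cost at most $9km/R\le\tau$ in total. ∎

### 6.3 From a policy to a cover

The next lemma says that, among many operations started too early, about the expected number turn out to be long. This is true however the policy adapts.

**Lemma 6.3** *Fix a policy and $t>0$. Let $o_1,\dots,o_N$ be distinct operations of mean $\mu$, and let $o'_j\ne o_j$ be arbitrary operations. Put $Y_j=\{S(o_j)<S(o'_j)\}$, $B_j=\{P_{o_j}>t\}$ and $\pi=\exp(-t/\mu)$. Then every event $W$ satisfies*

$$\frac1N\sum_j\Pr[W\cap Y_j]\le\frac1{N\pi}\sum_j\Pr[W\cap Y_j\cap B_j]+\frac1{\sqrt{N\pi}} .$$

**Proof:** Let $\xi_j=\mathbf 1_{Y_j}(\mathbf 1_{B_j}-\pi)$, so that $\mathbb E\xi_j^2\le\pi$. For $j\ne l$, the product $\mathbf 1[S(o_j)\le S(o_l)]\,\xi_j\,\mathbf 1_{Y_l}$ does not depend on $P_{o_l}$. Hence $\xi_j\xi_l$ integrates to zero over the event $S(o_j)\le S(o_l)$. Exchanging the roles of $j$ and $l$, it also integrates to zero over the complementary event.

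Thus $\mathbb E(\sum_j\xi_j)^2\le N\pi$, and so $|\mathbb E[\mathbf 1_W\sum_j\xi_j]|\le\sqrt{N\pi}$. Dividing by $N\pi$ gives the claim. ∎

**Lemma 6.4** $\mathrm{OPT}\ge\tau/2$.

**Proof:** Fix a policy of cost $\Gamma$. Since $\tau\le m$, we may assume $\Gamma\le m$.

We sample operations from the top of the tree down. Let $e_{\rm root}$ be a uniformly random main operation of the root. Given $e_\nu$ for an internal node $\nu$, make three uniform choices:

- $g_\nu$ is a side operation of the job of $e_\nu$;
- $e_{\nu0}$ is a main operation of $\nu0$ on the machine of $g_\nu$;
- $e_{\nu1}$ is a main operation of $\nu1$ on the machine of $e_\nu$.

These choices are independent of the lengths, and we use the same indices in every gadget. By regularity, each $e_\nu$ is uniform among the main operations of $\nu$. The probabilities below also include a uniform choice of the gadget.

Fix an internal node $\nu$ of height $i$, and let $v$ be the job of $e_\nu$. The jobs of $\nu$ in all gadgets have total weight $mR/L$. Since $\Gamma\le m$, Markov's inequality gives

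$$\Pr[C_v>y]\le L/(Ry).\tag{13}$$

We apply Lemma 6.3 three times. Each time we use that $(3^y\exp(-y))^{-1/2}\le1/y$ for $y\ge100$.

First, condition on $v$. The pair $(e_{\nu0},g_\nu)$ is uniform among at least $G_i$ pairs whose first members are distinct and have mean $1/Q_{i-1}$. Apply the lemma with threshold $L$ and $W=\{C_v\le L\}$. The events $W\cap Y_j\cap B_j$ are empty, and the error term is at most $1/L$. Averaging over $v$ and using (13),

$$\Pr[S(e_{\nu0})<S(g_\nu)]\le2/R.\tag{14}$$

Second, put $t=t_{\nu1}$, $\pi=\exp(-tG_i)$ and $y=L/\pi$. Given $v$, the pair $(e_{\nu1},e_\nu)$ is uniform among at least $Q_i$ pairs whose first members are distinct and have mean $1/Q_{i-1}$. Apply the lemma with threshold $y$ and $W=\{C_v\le y\}$. Again the triple intersections are empty. Since $yQ_{i-1}\le G_i\exp(tG_i)\le J_i$, the error term is at most $1/J_i\le1/y\le\pi/R$. With (13),

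$$\Pr[S(e_{\nu1})<S(e_\nu)]\le2\pi/R.\tag{15}$$

Third, condition on $e_{\nu1}$. The pair $(g_\nu,e_\nu)$ is uniform among $F_\nu G_i$ pairs whose first members are distinct and have mean $1/G_i$. Apply the lemma with threshold $t$ and $W=\{S(e_{\nu1})\le t\}$. If $W$ holds and $g_\nu$ starts before $e_\nu$ and has length more than $t$, then $S(e_{\nu1})\le t<S(e_\nu)$. Averaging over $e_{\nu1}$ and using (15),

$$\Pr\bigl[S(g_\nu)<S(e_\nu)\text{ and }S(e_{\nu1})\le t_{\nu1}\bigr]\le\frac2R+\frac1{\sqrt{F_\nu\pi}}\le\frac3R.\tag{16}$$

Finally, the main operations of a root job have total mean $R^2$. Inequality (4) with $t=R$ gives

$$\Pr[S(e_{\rm root})\le t_{\rm root}]\le4/R.\tag{17}$$

Call a gadget *bad* if the event in (17) occurs in it, or if the event in (14) or (16) occurs at one of its nodes. The expected number of bad gadgets is at most $5km/R\le\tau/2$.

In a gadget that is not bad, suppose that $S(e_{\nu0})\le t_{\nu0}$ and $S(e_{\nu1})\le t_{\nu1}$. Then

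$$S(e_\nu)\le S(g_\nu)\le S(e_{\nu0})\le t_\nu .$$

This is the AND gate. Since $S(e_{\rm root})>t_{\rm root}$, some leaf $\lambda$ has $S(e_\lambda)>t_\lambda$.

Let $a_\lambda$ be the index of the machine of $e_\lambda$. It is uniform, and it is the same in all gadgets. Let $X$ contain each vertex $x$, belonging to leaf $\lambda$ say, whose job $(x,a_\lambda)$ completes after time $t_\lambda$. By Markov's inequality and the choice of weights, $\mathbb E|X|\le\Gamma$.

The set $X$ covers every hyperedge whose gadget is not bad. Adding one vertex for each bad gadget gives a cover. Hence $\tau\le\Gamma+\tau/2$. ∎

By Lemmas 6.1, 6.2 and 6.4, it is NP-hard to approximate OPT within a factor less than $(32\delta)^{-1/2}/20$. Given a sufficiently large $D$, equation (12) lets us choose $\delta=2^{-\Omega(\log^*D)}$ with $2Q_h\le D$.

**Theorem 6.5** *There is a constant $c>0$ such that, for every sufficiently large fixed $D$, it is NP-hard to approximate OPT within $2^{c\log^*D}$ in non-preemptive open shops with job weights, degree at most $D$, independent exponential lengths and no release times.*

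The proof also applies to finding policies. Given a run of a $\rho$-approximate policy, Lemma 6.4 extracts a cover of expected size at most $(10\rho+1)\tau$; if the cost exceeds $m$, the trivial cover suffices. So, after decreasing $c$, an algorithm that finds $2^{c\log^*D}$-approximate policies whose runs can be sampled in polynomial time would imply NP = RP.

## 7 Sum of Operation Completion Times

Suppose now that the edges carry the weights, and that the objective is $\mathbb E\sum_ew_e(S_e+P_e)$. In this case fixed waiting times suffice, and the NBU assumption is not needed.

We use the single-machine inequalities of [19, 22] at every vertex. Minimize $\sum_ew_eC_e$ subject to $C_e\ge r_e+p_e$ and

$$\sum_{e\in A}p_eC_e\ge\frac12\Bigl(p(A)^2+\sum_{e\in A}p_e^2\Bigr)\qquad\text{for all }v\text{ and }A\subseteq E(v).$$

The expected completion times of any policy are feasible, because $\mathbb ES_e\ge\sum_{f\in A\setminus\{e\}}p_f\Pr[S_f<S_e]$ for $e\in A$. The program is solvable in polynomial time [22]. As in [11], its constraints imply $p(\{f\in E(v):C_f\le t\})\le2t$.

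Given an optimal solution, start each edge $e$ at the first time from $8C_e$ onwards at which both endpoints are idle, breaking ties in a fixed order. Then $S_e$ is at most $8C_e$ plus the total length of the adjacent edges that start before $e$. Each such edge $f$ has $C_f\le S_e/8$, and the event $S_f<S_e$ is independent of $P_f$. Therefore

$$\mathbb ES_e\le8C_e+\mathbb E\sum_{f\in N(e)}p_f\,\mathbf 1[S_f<S_e]\le8C_e+\tfrac12\,\mathbb ES_e .$$

The middle expression is finite, so $\mathbb ES_e\le16C_e$. Adding $p_e\le C_e$ gives the following result.

**Theorem 7.1** *For independent positive lengths with finite means and arbitrary release times, the expected weighted sum of edge completion times has a polynomial-time 17-approximation that uses only the means.*
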